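# Spatial Decay Makes Linear Distributed Controllers Exactly Optimal at a Radius Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study linear-quadratic-Gaussian control of a network in which each node observes only its κ-hop neighborhood. This information structure is nonclassical, so nodes may profit from nonlinear signaling through the plant. On graphs of sub-exponential growth, we prove that this possibility disappears once κ exceeds a constant independent of the network size. One linear time-invariant controller is then exactly optimal among all measurable κ-hop strategies, and Natural Policy Gradient (NPG) converges to it linearly. No weak coupling is assumed. The growth condition is sharp: under any exponential growth bound, there are networks of degree three on which nonlinear signaling beats every linear controller at arbitrarily large radii.

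## I. Introduction

In a power grid, a platoon or a traffic network, each actuator typically sees only the states near it. A basic design problem is therefore to find the best *κ-hop* controller, in which each node acts on measurements from nodes at distance less than κ.

This problem is hard even with linear dynamics, quadratic costs and Gaussian noise. The optimal strategy can be nonlinear [1], and structured linear design is nonconvex and intractable in the worst case [2]. Exact solutions rely on special structure, such as partial nestedness [3], quadratic invariance [4] or substitutable actions [5]. A κ-hop pattern on a generic connected plant has none of these properties.

Spatial decay gives approximate solutions. The centralized optimal gain decays with graph distance, so truncating it loses little [6], [7], [8]. Policy optimization [9] interacts well with this property. Xu and Qu [10] show that one NPG step preserves decay, bound the error of one truncated step, and leave uniform decay and overall convergence open. Later work develops scalable learning methods [11] and proves convergence of distributed policy gradient up to an error exponentially small in the range [12].

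These results compare a local controller with the centralized one, and they do not identify the optimal local controller. At fixed κ the total truncation loss can grow in proportion to the number of nodes, which leaves a competing strategy ample room to behave very differently. This raises the question: *does spatial decay make the κ-hop problem exactly solvable, at a radius that does not grow with the network?*

**Contribution.** The answer depends on the growth of the graph.

- Under sub-exponential growth, and beyond a constant radius, a linear controller is optimal among all nonlinear, time-varying κ-hop strategies (Theorem 6). The nodes may have no memory, finite memory or perfect recall.
- NPG within the κ-hop class converges linearly to this controller, with no error floor (Theorem 7).
- If any exponential growth rate is allowed, linear optimality can fail at radii as large as $\log_2N$, with all plant constants fixed (Theorem 8).

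The main step is a local entropy inequality. What a node can learn from signaling about an unobserved state is bounded by the signaling energy spent near that state in space and time.

The closest result on linear optimality is by Lu and Li [13]. Building on [14], they determine when linear policies are optimal in Witsenhausen's scalar two-stage problem, and they leave multiple stages and controllers open. They too use an entropy inequality to weigh the benefit of signaling against its cost. Our inequality has to hold uniformly over the number of nodes and the horizon. From [10] we take the idea of running NPG in an algebra of decaying matrices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_H^2=y^\top Hy$. For a random vector, $\|y\|_{L^2}^2=\mathbb E\|y\|^2$. The blocks of a matrix $M$ are $M(p,q)$, and $\mathrm{KL}$ denotes relative entropy.

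## II. Preliminaries

### A. Problem Formulation

Let $\mathcal G$ be a connected graph on a set $\mathcal V$ of $N$ nodes, with distance $d_{\mathcal G}$ and neighborhoods $\mathcal N_{\mathcal G}(i,\tau)=\{j:d_{\mathcal G}(i,j)<\tau\}$. Node $i$ has state $x_t(i)$ and input $u_t(i)$. The stacked system is

$$x_0=w_0,\qquad x_{t+1}=Ax_t+Bu_t+w_{t+1},\tag{1}$$

where the $w_t$ are independent centered Gaussian vectors with covariance $W$.

**Definition 1.** *A gain $K$ is $(L,\gamma)$-stable if $\|K\|\le L$ and $\|(A-BK)^t\|\le L\gamma^t$ for all $t\ge0$.*

**Assumption 2.** *For some $L\ge2$ and $\gamma\in(0,1)$, the following hold.*

1. *$A(i,j)$ and $B(i,j)$ vanish when $d_{\mathcal G}(i,j)>1$, and $\|A\|,\|B\|\le L$.*
2. *The cost matrices $Q,R$ and the covariance $W$ are block diagonal with spectra in $[1/L,L]$. All local dimensions are at most $L$.*
3. *Some gain, possibly dense, is $(L,\gamma)$-stable.*

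The graph enters our bounds only through

$$\Gamma(\lambda)=1+\max_i\sum_je^{-\lambda d_{\mathcal G}(i,j)}\in[2,N+1].$$

Suppose $|\mathcal N_{\mathcal G}(i,\tau)|$ is bounded by a fixed polynomial in $\tau$, as in [10], or by a fixed sub-exponential function, as in [6]. Then for every $\lambda>0$, $\Gamma(\lambda)$ is bounded independently of $N$.

We call $p=(t,i)\in\mathbb Z\times\mathcal V$ a *site* and write $x_p=x_t(i)$. The distance between sites is $d((t,i),(s,j))=|t-s|+d_{\mathcal G}(i,j)$.

**Definition 3.** *A κ-hop pattern is a family of sets of sites $I_p$, invariant under time shifts, such that*

$$\{t\}\times\mathcal N_{\mathcal G}(i,\kappa)\subseteq I_{(t,i)}\subseteq\{(s,j):s\le t,\ d_{\mathcal G}(i,j)<\kappa+t-s\}.\tag{2}$$

*A strategy $\pi$ makes each $u_p$ a Borel function of $x_{I_p}=(x_q)_{q\in I_p}$. States and inputs at negative times are zero.*

The smallest pattern is the memoryless one of [10]. The definition also covers finite memory, perfect recall of the κ-hop neighborhood, and delayed sharing. The goal is to minimize

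$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t].$$

For a static gain, this is the cost of [10] with initial covariance $W$.

Let $P^*$ be the stabilizing Riccati solution. Put $H=R+B^\top P^*B$, $K^*=H^{-1}B^\top P^*A$ and $J^*=\mathrm{Tr}(P^*W)$. For a strategy with finite second moments, completing squares gives

$$\sum_{t<T}\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]+\mathbb E\|x_T\|_{P^*}^2=(T+1)J^*+J_T(\pi),$$

where $J_T(\pi)=\sum_{t<T}\mathbb E\|u_t+K^*x_t\|_H^2$. If $J(\pi)<\infty$, then all second moments are finite and $\mathbb E\|x_T\|^2$ is bounded along a subsequence. Hence

$$\liminf_T J_T(\pi)/T\le J(\pi)-J^*\le\limsup_T J_T(\pi)/T.\tag{3}$$

### B. Policy Optimization

Throughout, $D=K-K^*$. For a stabilizing static gain $K$, let $A_K=A-BK$ and $\mathcal S_K(X)=\sum_{k\ge0}(A_K^\top)^kXA_K^k$. Define

$$P_K=\mathcal S_K(Q+K^\top RK),\qquad E_K=RK-B^\top P_KA_K.$$

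Centralized NPG is the iteration $K\mapsto K-\eta E_K$ [9]. The Riccati equation gives

$$P_K-P^*=\mathcal S_K(D^\top HD),\qquad E_K=HD-B^\top(P_K-P^*)A_K.\tag{4}$$

To allow memory, we use matrices indexed by sites. Static matrices act at each time, and $S$ is the delay, $(Sx)_t=x_{t-1}$. A *linear controller* is $u=-Kx$, where $K$ is causal and time-invariant with absolutely summable rows. It is *admissible* if $K(p,q)=0$ for $q\notin I_p$. It is *stable* if

$$\Psi_K=I-S(A-BK)$$

has a causal inverse $\Phi_K$ with absolutely summable rows. In that case $\Sigma_K=\Phi_KW\Phi_K^\top$ is the stationary space-time covariance, and

$$J(K)-J^*=\lim_TJ_T(K)/T=\mathrm{Tr}_0(HD\Sigma_KD^\top),$$

where $\mathrm{Tr}_0$ is the trace of the time-zero block. Define

$$Y_K=I-D\Phi_KSB,\qquad G_K=Y_K^\top HD,\qquad Z_K=G_K\Sigma_K.$$

The derivative of $D\Phi_K$ in a direction $\Delta$ is $Y_K\Delta\Phi_K$. So the derivative of $J$ is $2\mathrm{Tr}_0(Z_K\Delta^\top)$, and $2Z_K(p,I_p)$ is the gradient with respect to row $p$ of an admissible controller.

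The Fisher matrix of the admissible class has one block $\Sigma_K(I_p,I_p)$ for each row. Let $1_p$ be the coordinate projection onto $I_p$, and put $\Sigma_K^p=1_p\Sigma_K1_p+I-1_p$. Define $\Pi_K$ row by row:

$$(\Pi_KM)(p,\cdot)=\big(M\Sigma_K1_p(\Sigma^p_K)^{-1}\big)(p,\cdot).$$

Thus $\Pi_K$ regresses $(Mx)_p$ on $x_{I_p}$, and it fixes admissible matrices. NPG within the κ-hop class is

$$K_{n+1}=K_n-\eta\,\Pi_{K_n}G_{K_n}.\tag{5}$$

This update needs only the gradient and the local covariances, not $K^*$. We fix

$$\bar P=2L^5/(1-\gamma^2),\qquad\eta=1/(L+L^2\bar P).$$

For static $K$ and $s\le t$, we have $\mathrm{Cov}(x_{t+1+k},x_s)=A_K^{k+1}\mathrm{Cov}(x_t,x_s)$. Together with (4), this shows that $G_K\Sigma_K$ and $E_K\Sigma_K$ have the same causal blocks. Therefore

$$\Pi_KG_K=\Pi_KE_K\qquad\text{for static stable }K.\tag{6}$$

In the memoryless case, (5) is thus the truncated NPG of [10] with truncation replaced by regression. This change makes its fixed points stationary points of the constrained problem.

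### C. Spatially Decaying Matrices

We use two norms. The first comes from the conjugation method of Combes and Thomas [15] and does not involve the growth of the graph. For a block matrix indexed by a countable metric space, let

$$\|M\|_\sigma=\sup_\phi\|e^{\sigma\phi}Me^{-\sigma\phi}\|,$$

where $\phi$ ranges over bounded 1-Lipschitz functions, acting by multiplication.

**Lemma 4.** *The norm $\|\cdot\|_\sigma$ is submultiplicative, invariant under transposition and nondecreasing in $\sigma$. On block diagonal matrices it equals $\|\cdot\|$. Moreover:*

1. *$\|M(p,q)\|\le\|M\|_\sigma e^{-\sigma d(p,q)}$.*
2. *$\|M\|_\sigma\le e^\sigma\|M\|$ for $M\in\{A,B,S\}$.*
3. *$\|M\|_{\theta\sigma}\le\|M\|^{1-\theta}\|M\|_\sigma^\theta$ for $\theta\in[0,1]$.*
4. *If $\|M\|_\sigma\le a$ and $\|M^n\|\le a\rho^n$ for all $n$, with $\rho<1$, then $\|M^n\|_{\sigma'}\le a\big(\frac{1+\rho}2\big)^n$ for some $\sigma'=\sigma'(\sigma,a,\rho)>0$.*
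5. *If $\|M\|_\sigma\le a$ and $M\succeq I/a$, then $\|M^{-1}\|_{\sigma'}\le a'$, where $\sigma'>0$ and $a'$ depend only on $(\sigma,a)$.*

The second norm plays the role of the decay constant in [10]. It is a weighted supremum norm in the style of Jaffard [16], which suits the row-wise operation $\Pi_K$. Given $\lambda>0$, put

$$\bar\Gamma=\sup_p\sum_qe^{-\lambda d(p,q)}\le\Gamma(\lambda)\coth(\lambda/2),\qquad \nu(p,q)=e^{-2\lambda d(p,q)}/\bar\Gamma.$$

With $\nu^n$ denoting the matrix power, define

$$\omega=\frac1{16}\sum_{n\ge1}\frac{\nu^n}{n^2},\qquad\alpha(M)=\sup_{p,q}\frac{\|M(p,q)\|}{\omega(p,q)}.$$

Let $\mathcal T_\kappa M$ be $M$ with all blocks at distance at least κ set to zero.

**Lemma 5.** *The norm $\alpha$ is complete, submultiplicative and invariant under transposition. Setting blocks to zero does not increase it. Moreover:*

1. *$\sum_q\|M(p,q)\|e^{\lambda d(p,q)}\le\alpha(M)$ and $\|M\|\le\alpha(M)$.*
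2. *$\alpha(M)\le16\bar\Gamma\|M\|_{3\lambda}$ and $\alpha(M-\mathcal T_\kappa M)\le16\bar\Gamma e^{-\lambda\kappa}\|M\|_{3\lambda}$.*
3. *If, for each $p$, row $p$ of $M$ is row $p$ of a matrix $M_p$, then $\alpha(M)\le\sup_p\alpha(M_p)$.*

Both lemmas are proved in Appendix A.

## III. Main Results

Theorems 6 and 7 hold under Assumption 2. In them, $\lambda>0$, $c\ge1$ and $\rho\in(0,1)$ are constants that depend only on $(L,\gamma)$, and $\Gamma=\Gamma(\lambda)$.

**Theorem 6.** *Let $\kappa\ge c\log\Gamma$. For every κ-hop pattern there is a stable admissible linear controller $\hat K$ such that every strategy $\pi$ of finite cost satisfies*

$$J(\pi)\ge J(\hat K)+\frac1{2L}\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_\pi\|u_t+(\hat Kx)_t\|^2.\tag{7}$$

*Hence $\hat K$ is optimal among all strategies, and it is the only optimal stable admissible linear controller. Furthermore, $\alpha(\hat K-K^*)\le\Gamma^ce^{-\lambda\kappa}$.*

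Under sub-exponential growth, the required radius does not depend on $N$. The plant may be strongly coupled, open-loop unstable and underactuated. For the memoryless pattern, $\hat K$ is an ordinary static κ-hop gain.

Policy optimization finds this controller, and it need not start near the optimum.

**Theorem 7.** *Let $\kappa\ge c\log^2\Gamma$. Let $K_0$ be any admissible static $(L,\gamma)$-stable gain with $\|K_0\|_{1/L}\le L$. Then every iterate of (5) is admissible and stable, and for all $n\ge0$,*

$$\alpha(K_n)\le\Gamma^c,\qquad\alpha(K_n-\hat K)\le\Gamma^c\rho^n.$$

By the Schur test, the decay hypothesis on $K_0$ holds whenever its row and column sums, weighted by $e^{d_{\mathcal G}/L}$, are at most $L$.

Finally, sub-exponential growth cannot be relaxed to any exponential bound.

**Theorem 8.** *For every $b>1$ there are $L,\gamma,C_b$ and $\kappa_1$ with the following property. For every $\kappa\ge\kappa_1$, there is a system satisfying Assumption 2 such that:*

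1. *the graph has maximum degree three, $N\le2^\kappa$, and $|\mathcal N_{\mathcal G}(i,\tau)|\le C_bb^\tau$ for all $i,\tau$;*
2. *some memoryless nonlinear κ-hop strategy $\pi$ satisfies*
$$J(\pi)-J^*\le0.99\,(J_{\rm aff}-J^*),$$
*where $J_{\rm aff}\in(J^*,\infty)$ is the infimal cost of affine, possibly time-varying strategies in which each node uses the whole history of its κ-hop neighborhood.*

Since $\Gamma\le N+1$, the order $\log\Gamma$ in Theorem 6 cannot be improved. The worst-case radius needed for linear optimality is bounded under sub-exponential growth, and it is of order $\log N$ on general bounded-degree graphs.

## IV. Proof

In Sections IV-A to IV-D, $C$ and $\rho<1$ denote constants that depend only on $(L,\gamma)$, and $\Theta$ denotes a quantity of the form $\Gamma^C$. They may increase from line to line. The rate $\lambda$ is fixed in Section IV-C.

### A. Proof of Theorem 6

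We need two lemmas. The first provides a stationary point whose gradient is small and decaying, even outside the pattern.

**Lemma 9.** *If $\kappa\ge c\log\Gamma$, there is a stable admissible $\hat K$ with $Z_{\hat K}(p,q)=0$ for all $q\in I_p$. The matrices $H,\Psi_{\hat K},\Phi_{\hat K}$ have $\alpha$-norm at most $\Theta$. The matrices $\hat K-K^*$, $Y_{\hat K}-I$ and $Z_{\hat K}$ have $\alpha$-norm at most $\Theta e^{-\lambda\kappa}$.*

We drop the subscript $\hat K$, and let $M_T$ denote the compression of $M$ to times $0,\dots,T-1$. Compression is multiplicative on causal matrices.

Fix a strategy of finite cost, and put

$$v=u+\hat Kx,\qquad g=SBv.$$

Each $v_p$ is a square-integrable function of $x_{I_p}$, and (1) reads $\Psi x=w+g$. For $t\ge0$ define

$$y^t=\Psi_{t+1}^\top W^{-1}w_{\le t},\qquad w_{\le t}=(w_0,\dots,w_t).$$

The second lemma bounds what signaling can reveal about an unobserved site.

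**Lemma 10.** *Let $p=(t,i)$, and let $q\notin I_p$ have time in $[0,t]$. Then*

$$\big\|\mathbb E[y^t_q\mid x_{I_p}]\big\|_{L^2}^2\le\Theta\sum_{r:\ d(p,r)\le d(p,q)+\kappa}\mathbb E\|g_r\|^2,$$

*where $r$ ranges over sites with time in $[0,t]$.*

Fix $T$, restrict all signals to times $0,\dots,T-1$, and let $V=\mathbb E\|v\|^2$. Since

$$u+K^*x=v-D_Tx=Y_Tv-D_T\Phi_Tw,$$

we have

$$J_T(\pi)-J_T(\hat K)=\mathbb E\|Y_Tv\|_H^2-2\,\mathbb E\langle v,Y_T^\top HD_T\Phi_Tw\rangle.\tag{8}$$

The first term is at least $(1/L-\Theta e^{-\lambda\kappa})V$.

For the second term, let $p=(t,i)$. The variable $v_p$ is independent of the noise after time $t$, so in row $p$ we may replace $w$ by $w_{\le t}$. After extension by zero, $w_{\le t}=W\Phi_T^\top y^t$. Hence

$$\mathbb E\langle v,Y_T^\top HD_T\Phi_Tw\rangle=\sum_{p=(t,i)}\sum_q\mathbb E\big[v_p^\top\tilde Z(p,q)y_q^t\big],\tag{9}$$

where $q$ has time in $[0,t]$ and $\tilde Z=Y_T^\top(HD\Phi W)_T\Phi_T^\top$.

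*Boundary effects.* Compare $\tilde Z$ with $Z=Y^\top(HD\Phi W)\Phi^\top$. Their difference consists of the terms of the product that have an intermediate site outside the time window. By Lemma 5.1,

$$\sum_q\|(Z-\tilde Z)(p,q)\|\le\Theta e^{-\lambda\min(t+1,\,T-t)}.$$

Also $\|y_q^t\|_{L^2}\le\Theta$. By Cauchy–Schwarz, replacing $\tilde Z$ by $Z$ changes (9) by at most $\Theta\sqrt{NV}$.

*The main term.* After this replacement, only sites $q\notin I_p$ contribute. Let

$$a_p^2=\sum_re^{-\lambda d(p,r)}\mathbb E\|g_r\|^2,$$

with $r$ in the time window. The bound in Lemma 10 is at most $\Theta e^{\lambda(d(p,q)+\kappa)}a_p^2$. Conditioning on $x_{I_p}$ gives

$$\sum_q\big|\mathbb E[v_p^\top Z(p,q)y_q^t]\big|\le\Theta e^{\lambda\kappa/2}\|v_p\|_{L^2}\,a_p\sum_q\|Z(p,q)\|e^{\lambda d(p,q)/2}\le\Theta e^{-\lambda\kappa/2}\|v_p\|_{L^2}\,a_p.$$

Since $\sum_pa_p^2\le\bar\Gamma L^2V$, the sum over $p$ is at most $\Theta e^{-\lambda\kappa/2}V$.

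For $c$ large enough, (8) therefore yields

$$J_T(\pi)-J_T(\hat K)\ge\Big(\frac1L-\Theta e^{-\lambda\kappa/2}\Big)V-\Theta\sqrt{NV}\ge\frac V{2L}-\Theta N.$$

Dividing by $T$ and using (3) proves (7).

If another stable admissible $K$ is optimal, (7) gives $\mathrm{Tr}_0((K-\hat K)\Sigma_K(K-\hat K)^\top)=0$. As $\Sigma_K$ is bounded below, $K=\hat K$. □

### B. Proof of Lemma 10

In this proof all vectors and matrices are restricted to times $0,\dots,t$. Write $q=(s_0,j_0)$, and let

$$\mathcal U=\{(s,j):s_0\le s\le t,\ d_{\mathcal G}(j,j_0)\le\kappa+s-s_0\}.$$

Every $r\in\mathcal U$ satisfies $d(p,r)\le d(p,q)+\kappa$. If $r\notin\mathcal U$, then by (2) and the locality of $A$ and $B$, neither $(\Psi x)_r$ nor the function $g_r(x)$ depends on the coordinate $x_q$.

Let $\varphi_r$ be the density of $w_r$. The trajectory has density

$$\mu(x)=\prod_r\varphi_r\big((\Psi x)_r-g_r(x)\big).$$

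Switch the deviation off inside $\mathcal U$ only:

$$\mu'(x)=\prod_{r\in\mathcal U}\varphi_r\big((\Psi x)_r\big)\prod_{r\notin\mathcal U}\varphi_r\big((\Psi x)_r-g_r(x)\big).$$

This is again the density of a causal recursion. Under $\mu$, $g_r$ is independent of $w_r$, so

$$\mathrm{KL}(\mu\|\mu')=\frac12\sum_{r\in\mathcal U}\mathbb E\|g_r\|^2_{W^{-1}}\le\frac L2\sum_{r\in\mathcal U}\mathbb E\|g_r\|^2.\tag{10}$$

Let $\Lambda=\Psi^\top W^{-1}\Psi$, and let $x_{-q}$ denote all coordinates other than $x_q$. Only the first product in $\mu'$ depends on $x_q$. Thus, under $\mu'$ and given $x_{-q}$, the vector $(\Lambda x)_q$ is centered Gaussian with covariance $\Lambda(q,q)$.

A law with mean $m$ has relative entropy at least $\|m\|^2/(2\|X\|)$ with respect to a centered Gaussian of covariance $X$. This follows from the variational formula for relative entropy with a linear test function. Apply it to the conditional laws of $(\Lambda x)_q$, and use the chain rule for relative entropy:

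$$\mathbb E\big\|\mathbb E[(\Lambda x)_q\mid x_{-q}]\big\|^2\le2\|\Lambda\|\,\mathrm{KL}(\mu\|\mu').\tag{11}$$

Finally,

$$y_q^t=(\Lambda x)_q-\sum_{r\in\mathcal U}\Psi(r,q)^\top W(r,r)^{-1}g_r,$$

and the last sum has squared norm at most $L^2\|\Psi\|^2\sum_{r\in\mathcal U}\|g_r\|^2$. Since $x_{I_p}$ is a function of $x_{-q}$, the lemma follows from (10), (11) and Jensen's inequality. □

### C. Proof of Lemma 9

Write $\Pi_*=\Pi_{K^*}$ and $\mathcal L\Delta=\Pi_*((I-\eta H)\Delta)$. Given $K_0$ as in Theorem 7, let $\bar K_n$ be the centralized NPG iterates started at $K_0$. We call $K^*$ and the $\bar K_n$ *reference gains*. The following estimates hold on every graph and are proved in Appendix B.

**Lemma 11.** *There is $\sigma\in(0,1]$, depending only on $(L,\gamma)$, such that:*

1. *$\|H\|_\sigma,\|K^*\|_\sigma\le C$ and $\|\bar K_n-K^*\|_\sigma\le C\rho^n$.*
2. *Each reference gain $K$ is stable, and $\|\Phi_K\|_\sigma,\|(\Sigma_K^p)^{-1}\|_\sigma\le C$ for all $p$.*
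3. *For time-invariant $\Delta$ with square-summable rows,*
$$\|(\mathcal L^n\Delta)(p,q)\|\le C\rho^n\sum_{p',q'}e^{-\sigma d(p,p')}\|\Delta(p',q')\|e^{-\sigma d(q',q)}.$$

Fix $\lambda=\sigma/3$. By Lemma 5.2, the bounds in parts 1 and 2 also hold in the norm $\alpha$, with $\Theta$ in place of $C$.

Consider the linear controllers within $\alpha$-distance $1/\Theta$ of a reference gain. Neumann series for $\Psi_K^{-1}$ and $(\Sigma_K^p)^{-1}$ show that they are stable. The same series show that

$$\Phi_K,\quad\Sigma_K,\quad(\Sigma_K^p)^{-1},\quad Y_K,\quad G_K$$

are bounded by $\Theta$ and $\Theta$-Lipschitz on this ball, uniformly in $p$. By Lemma 5.3, the same holds for $\Pi_K$ as a linear map. Hence

$$\mathcal F(K)=\Pi_K(K-\eta G_K)$$

is $\Theta$-Lipschitz on each such ball. On admissible controllers, $\mathcal F$ is the update (5).

Near $K^*$, define $\mathcal R(K)=\Pi_K(Y_K^\top HD)-\Pi_*(HD)$. This is a linear map applied to $D$, and that map is $\Theta$-Lipschitz in $K$ and vanishes at $K^*$. With $D'=K'-K^*$, it follows that

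$$\alpha(\mathcal R(K)-\mathcal R(K'))\le\Theta\max\{\alpha(D),\alpha(D')\}\,\alpha(K-K').\tag{12}$$

For admissible $K$ and $K'$,

$$\mathcal F(K)-\mathcal F(K')=\mathcal L(K-K')-\eta(\mathcal R(K)-\mathcal R(K')).\tag{13}$$

Since $e^{-\sigma d}\le16\bar\Gamma\omega$, Lemma 11.3 gives $\alpha(\mathcal L^n\Delta)\le\Theta\rho^n\alpha(\Delta)$. The norm

$$\alpha_*(\Delta)=\sup_{n\ge0}\rho^{-n}\alpha(\mathcal L^n\Delta)$$

therefore satisfies $\alpha\le\alpha_*\le\Theta\alpha$ and $\alpha_*(\mathcal L\Delta)\le\rho\,\alpha_*(\Delta)$.

The gain $K^\circ=\mathcal T_\kappa K^*$ is admissible, and $\epsilon:=\alpha(K^\circ-K^*)\le\Theta e^{-\lambda\kappa}$. Let

$$\mathcal B=\{K\text{ admissible}:\alpha_*(K-K^\circ)\le\delta\}.$$

By (12) and (13), we can choose $\delta=1/\Theta$, independent of κ, so that $\mathcal F$ has Lipschitz constant $(1+\rho)/2$ on $\mathcal B$ in the norm $\alpha_*$ whenever $\epsilon\le\delta$. Also

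$$\alpha_*(\mathcal F(K^\circ)-K^\circ)\le\Theta\,\alpha(G_{K^\circ})\le\Theta\epsilon.$$

For $\kappa\ge c\log\Gamma$ with $c$ large, both $\epsilon$ and this last bound are at most $(1-\rho)\delta/2$. So $\mathcal F$ is a contraction of $\mathcal B$ into itself, and its fixed point $\hat K$ satisfies $\alpha(\hat K-K^*)\le\Theta\epsilon$.

The fixed-point equation $\Pi_{\hat K}G_{\hat K}=0$ says that $Z_{\hat K}(p,I_p)=0$ for every $p$. The remaining bounds follow by submultiplicativity. □

### D. Proof of Theorem 7

We show that $K_n$ follows $\bar K_n$ until it enters $\mathcal B$. By (6), $\mathcal F(\bar K_n)=\Pi_{\bar K_n}\bar K_{n+1}$. Since $\Pi_{\bar K_n}$ fixes $\mathcal T_\kappa\bar K_{n+1}$,

$$\alpha(\mathcal F(\bar K_n)-\bar K_{n+1})\le\Theta\,\alpha(\bar K_{n+1}-\mathcal T_\kappa\bar K_{n+1})\le\Theta e^{-\lambda\kappa}.$$

Let $e_n=\alpha(K_n-\bar K_n)$, so that $e_0=0$. As long as $e_n\le1/\Theta$, the controller $K_n$ is stable and

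$$e_{n+1}\le\Theta(e_n+e^{-\lambda\kappa}).$$

Over that range, $e_n\le(2\Theta)^ne^{-\lambda\kappa}$.

Choose $\delta'=1/\Theta$ small enough that the recursion applies whenever $e_n\le\delta'$, and that every admissible $K$ with $\alpha(K-K^\circ)\le3\delta'$ lies in $\mathcal B$. By Lemma 11.1, there is $n_1\le C\log\Gamma$ with $\alpha(\bar K_{n_1}-K^*)\le\delta'$.

If $\kappa\ge c\log^2\Gamma$ with $c$ large, then $\epsilon\le\delta'$ and, by induction, $e_n\le\delta'$ for all $n\le n_1$. Hence $K_{n_1}\in\mathcal B$. From then on the iterates remain in $\mathcal B$ and contract to $\hat K$ with ratio $\rho_1=(1+\rho)/2$. The earlier iterates have $\alpha$-norm at most $\Theta$, and $\rho_1^{-n_1}\le\Theta$. Both bounds follow, with rate $\rho_1$. □

### E. Proof of Theorem 8

The construction uses the classical fact that the positive part of a normalized Hadamard matrix has large norm. Exponentially many tiny unobserved gains then add up to four valuable directions. One node observes all four and can signal through one scalar state. A linear signal carries one direction, whereas a quantized signal, as in [1], [17], carries information about all four.

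Choose an integer $h\ge3$ with $2^{4/(h-1)}<b$. Then choose $\gamma<1$ with $\gamma^2\ge0.9$ and $\gamma^{12h}>1/2$. For $\kappa\ge6h+9$, put $n=\lfloor\kappa/(3h)\rfloor$ and $m=2^n$.

*The graph.* Take layers $V_{-1},V_0,\dots,V_\kappa$, each indexed by $\{1,2,3,4\}\times\{0,1\}^n$. We call the first index the *copy*, and the nodes of $V_\kappa$ the *receivers*.

For $k=h,2h,\dots,nh$, let $U_k$ apply $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to bit $k/h$. For all other $k\in[0,\kappa]$, let $U_k=I$. Join $V_{k-1}$ to $V_k$ along the nonzero entries of $U_k$. The product $U=U_\kappa\cdots U_0$ consists of four identical diagonal blocks with entries $m^{-1/2}(-1)^{a\cdot a'}$.

By a *$(k,\ell)$-tree* we mean a rooted tree with all leaves at depth $\ell$, which splits in two at depths $h,2h,\dots,kh$ and nowhere else. We add two further structures.

- **Selector trees.** Root an $(n,\lfloor\kappa/2\rfloor-1)$-tree at each node of $V_0$, and an $(n,\lceil\kappa/2\rceil-1)$-tree at each receiver. For each pair $(i,j)\in V_\kappa\times V_0$ with $U(i,j)<0$, join an unused leaf of the tree of $i$ to an unused leaf of the tree of $j$.
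- **Sender.** Add a node $o$, and root two $(n+2,\kappa-1)$-trees at it. Identify the leaves of one with $V_{-1}$ and the leaves of the other with $V_\kappa$.

The maximum degree is three, and $N=O(\kappa4^n)\le2^\kappa$ for large κ. The nodes of degree three form clusters of at most four nodes, at mutual distance at least $h-1$. Hence at most $3\cdot2^{4(\ell/(h-1)+1)}$ simple paths of length $\ell$ start at any node. This proves part 1.

The sender observes all of $V_{-1}$, and every receiver observes the sender. Consider a path from $V_\kappa$ to $V_0\cup V_{-1}$ whose interior avoids these three layers.

- Through the middle layers, it has length at least κ.
- Through the sender, it has length at least $2\kappa-2$.
- Through the selector trees, it has length at least $\kappa-1$. Equality requires descending one tree, crossing one link and ascending another.

So receiver $i$ observes no node of $V_{-1}$, and it observes $j\in V_0$ exactly when $U(i,j)<0$.

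*The plant.* All states and inputs are scalar, and $W=I$. Omitting the noise,

$$\begin{aligned}x_{t+1}(V_k)&=\gamma U_kx_t(V_{k-1}),\qquad0\le k<\kappa,\\x_{t+1}(V_\kappa)&=x_t(V_\kappa)+\gamma U_\kappa x_t(V_{\kappa-1})+u_t(V_\kappa),\\x_{t+1}(o)&=u_t(o).\end{aligned}$$

All other states are pure noise, and all other inputs have no effect. Receivers have state weight $(1-\gamma)^2$ and input weight $\gamma$. All other weights are 1. The feedback $u(V_\kappa)=-x(V_\kappa)$ gives a closed-loop matrix of norm $\gamma$, so Assumption 2 holds with $L=(1-\gamma)^{-2}$.

Consider the scalar system $r_{t+1}=r_t+u_t+d_t$ with the receivers' weights and a known input $d_t$. Its Riccati solution is $1-\gamma$, and dynamic programming gives

$$u_t=-(1-\gamma)\Big(r_t+\sum_{\ell\ge0}\gamma^\ell d_{t+\ell}\Big).$$

It follows that $H$ is diagonal, with entry 2 at $o$ and 1 elsewhere. The only nonzero rows of $K^*$ are those of the receivers:

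$$(K^*x)(V_\kappa)=(1-\gamma)\Big[x(V_\kappa)+\sum_{k=-1}^{\kappa-1}\gamma^{2(\kappa-k)-1}U_\kappa\cdots U_{k+1}\,x(V_k)\Big].$$

Each receiver observes every state that appears in its row with $k\ge1$. The gains from $V_0$ and $V_{-1}$ are $\beta U$ and $\gamma^2\beta U$, where $\beta=(1-\gamma)\gamma^{2\kappa-1}$.

Let $F$ be the entrywise positive part of one diagonal block of $\beta U$, and let $\mathbf e=m^{-1/2}(1,\dots,1)^\top$. Counting positive entries gives

$$f:=\|F\|_F^2=\frac{\beta^2(m+1)}2,\qquad\|F\mathbf e\|^2=\frac{\beta^2(m+3)}4\ge\frac f2.$$

Also $f_0:=\|\gamma^2\beta U\|_F^2\le8f$. Because $\gamma^{12h}>1/2$, we have $f\to\infty$ as $\kappa\to\infty$.

*Affine strategies.* Fix $t\ge1$. The vectors

$$z'=x_t(V_{-1}),\qquad\zeta=w_t(V_0),\qquad z=x_{t-1}(V_{-1})$$

are independent standard Gaussians. Up to time $t$, the receivers' observations do not involve $z'$. They involve $\zeta$ and $z$ only through $x_t(V_0)=\gamma z+\zeta$ and, in the case of $z$, through the scalar $x_t(o)$. For an affine strategy, therefore,

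$$(u_t+K^*x_t)(V_\kappa)=\gamma^2\beta Uz'+M\zeta+(\gamma M+M_1)z+\text{terms independent of }(z',\zeta,z).$$

Here $M_1$ has rank at most one, and $M$ agrees with $\beta U$ wherever $U\ge0$. Thus $M$ is block diagonal, and each of its four blocks has squared Frobenius norm at least $f$. By the Eckart–Young theorem,

$$\|\gamma M+M_1\|_F^2\ge\gamma^2(\|M\|_F^2-\|M\|^2)\ge3\gamma^2f.$$

By (3),

$$J_{\rm aff}-J^*\ge f_0+(4+3\gamma^2)f.\tag{14}$$

*A nonlinear strategy.* Let $z^\ell$ be copy $\ell$ of $z$, and put $\xi_\ell=\mathbf e^\top z^\ell$. The sender plays

$$u_{t-1}(o)=\sum_{\ell=1}^42^{\ell+1}\operatorname{sign}\xi_\ell.$$

The sixteen possible values are 8 apart and at most 60 in magnitude. Each receiver rounds $x_t(o)$ to the nearest of them and reads off signs $s_1,\dots,s_4$. These are correct when $|w_t(o)|<4$, so

$$\chi_\ell:=\mathbb E[s_\ell\xi_\ell]\ge\sqrt{2/\pi}\,\big(1-2\,\mathbb P(|w_t(o)|\ge4)\big),\qquad\chi_\ell^2\ge0.6.$$

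The receivers of copy $\ell$ play their rows of $-(\mathcal T_\kappa K^*)x_t$, minus $\gamma\chi_\ell s_\ell F\mathbf e$. All remaining inputs are zero. This is a memoryless κ-hop strategy.

Apart from the independent term in $z'$, copy $\ell$ of $(u_t+K^*x_t)(V_\kappa)$ equals

$$F(\gamma z^\ell+\zeta^\ell)-\gamma\chi_\ell s_\ell F\mathbf e.$$

The sign $s_\ell$ is independent of $\zeta^\ell$ and of $z^\ell-\xi_\ell\mathbf e$. So this vector has second moment

$$(1+\gamma^2)f-\gamma^2\chi_\ell^2\|F\mathbf e\|^2\le(1+0.7\gamma^2)f.$$

Adding the four copies and the sender's cost, (3) gives

$$J(\pi)-J^*\le f_0+(4+2.8\gamma^2)f+7200.$$

For large κ, this is smaller than the right side of (14) by at least $0.15f$. That right side is at most $15f$, which proves part 2. □

## V. Conclusion

On networks of sub-exponential growth, spatial decay yields an exact solution of the distributed control problem. Beyond a constant radius, the optimal strategy is linear and NPG converges to it. With exponential growth, small unobserved gains can accumulate and keep nonlinear signaling profitable up to a radius of order $\log N$.

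Our analysis uses state measurements, nondegenerate Gaussian noise and exact gradients, and the constants are not optimized. Output feedback and sample-based distributed implementations of (5) are not treated here.

## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, pp. 131–147, 1968.

[2] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, no. 9, pp. 1249–1274, 2000.

[3] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems–Part I," *IEEE Trans. Autom. Control*, vol. 17, no. 1, pp. 15–22, 1972.

[4] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 50, no. 12, pp. 1984–1996, 2005.

[5] S. M. Asghari and A. Nayyar, "Decentralized control problems with substitutable actions," arXiv:1601.02250, 2016.

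[6] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, no. 3, pp. 1113–1135, 2023.

[7] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376, 2022.

[8] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[9] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, pp. 1467–1476, 2018.

[10] E. Xu and G. Qu, "Natural policy gradient preserves spatial decay properties for control of networked dynamical systems," in *Proc. IEEE CDC*, 2023.

[11] J. Olsson, R. Zhang, E. Tegling, and N. Li, "Scalable reinforcement learning for linear-quadratic control of networks," arXiv:2401.16183, 2024.

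[12] Y. Yan and Y. Shen, "Distributed policy gradient for linear quadratic networked control with limited communication range," arXiv:2403.03055, 2024.

[13] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[14] Y. Wu and S. Verdú, "Witsenhausen's counterexample: A view from optimal transport theory," in *Proc. IEEE CDC-ECC*, pp. 5732–5737, 2011.

[15] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, pp. 251–270, 1973.

[16] S. Jaffard, "Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, no. 5, pp. 461–476, 1990.

[17] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, pp. 281–293, Springer, 1999.

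[18] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

## Appendix

### A. Proof of the Norm Lemmas

**Proof of Lemma 4.** The opening claims follow from the definition.

1. Take $\phi=\min\{d(\cdot,q),d(p,q)\}$.
2. The conjugate of $S$ is a shift with weights at most $e^\sigma$. For $M=A$ or $B$, work at a fixed time. The matrix function $z\mapsto e^{-z}e^{z\phi}Me^{-z\phi}$ is bounded and analytic on $\operatorname{Re}z\ge0$, and has norm $\|M\|$ on the imaginary axis. Apply the Phragmén–Lindelöf principle.
3. Apply the three-lines theorem to $z\mapsto e^{z\sigma\phi}Me^{-z\sigma\phi}$.
4. Taking $n=0$ shows $a\ge1$. By part 3, $\|M^n\|_{\theta\sigma}\le a(\rho^{1-\theta}a^\theta)^n$. Take $\theta$ small.
5. The matrix $X=I-M/a$ satisfies $\|X\|\le1-a^{-2}$ and $\|X\|_\sigma\le2$. Apply part 4 to the series $M^{-1}=a^{-1}\sum_nX^n$. □

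**Proof of Lemma 5.** Since $\sum_{k=1}^{n-1}k^{-2}(n-k)^{-2}\le16/n^2$, we have $\omega^2\le\omega$ entrywise, which gives submultiplicativity. The kernel $\omega$ is symmetric and satisfies $\omega\ge e^{-2\lambda d}/(16\bar\Gamma)$. With Lemma 4.1, this gives part 2.

We have $\sum_q\nu(p,q)e^{\lambda d(p,q)}\le1$. By the triangle inequality the same holds for every $\nu^n$, and hence for $\omega$. Part 1 follows, using the Schur test for the operator norm. The other claims hold for any weighted supremum norm with a symmetric weight. □

### B. Proof of Lemma 11

We decrease $\sigma$ a number of times that depends only on $(L,\gamma)$.

*Step 1: the optimal gain.* As in [6], we express the solution through the inverse of a banded space-time matrix. On times $t\ge0$, let

$$\mathcal C=[\,I-SA,\ -SB\,],\qquad M=\mathcal C\operatorname{diag}(Q,R)^{-1}\mathcal C^\top.$$

An $(L,\gamma)$-stable gain $K$ gives a right inverse $[\Phi_K;\,-K\Phi_K]$ of $\mathcal C$ with norm at most $C$. Hence $M\succeq I/C$. Also $\|M\|_1\le C$ by Lemma 4.2.

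The minimum of $\|x\|_Q^2+\|u\|_R^2$ subject to $\mathcal C(x,u)=y$ is $y^\top M^{-1}y$. So $P^*$ is the time-zero block of $M^{-1}$. Applying Lemma 4.5 to $M$ and then to $H$ gives $\|P^*\|_\sigma,\|H\|_\sigma,\|K^*\|_\sigma\le C$.

*Step 2: gains with bounded value matrix.* The bound $P_K\preceq\bar PI$ holds for every $(L,\gamma)$-stable gain, and therefore for $K^*$. Let $K$ be any stabilizing static gain with $P_K\preceq\bar PI$ and $\|K\|_\sigma\le a$. Then

$$A_K^\top P_KA_K\preceq\Big(1-\frac1{L\bar P}\Big)P_K,$$

so $\|A_K^k\|\le C\rho^k$. Also $\Sigma_K\succeq I/(L\|\Psi_K\|^2)$.

Apply Lemma 4.4 to $A_K$ and $SA_K$, and then Lemma 4.5 to $\Sigma_K^p$. For some $\sigma'>0$, the powers $A_K^k$ decay geometrically in $\|\cdot\|_{\sigma'}$, and

$$P_K,\quad E_K,\quad\Phi_K,\quad(\Sigma_K^p)^{-1}$$

are bounded in that norm. The rate and the bounds depend only on $(L,\gamma,\sigma,a)$.

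*Step 3: centralized NPG in operator norm.* We use the known monotonicity of the value matrices (see [9], [18]). With $R_K=R+B^\top P_KB$ and $K'=K+\Delta$,

$$Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top R_K\Delta.$$

Suppose $P_K\preceq\bar PI$, so that $\eta R_K\preceq I$. For $\Delta=-\eta E_K$, the right side is $\preceq-\eta E_K^\top E_K$. Hence $K'$ is stabilizing and $P_K-P_{K'}\succeq\eta E_K^\top E_K$. For $K'=K^*$, the right side is $\succeq-LE_K^\top E_K$. Hence $P_K-P^*\preceq L\,\mathcal S_{K^*}(E_K^\top E_K)$.

The matrices $X_n=P_{\bar K_n}-P^*$ therefore decrease and satisfy

$$X_n\preceq(L/\eta)\,\mathcal S_{K^*}(X_n-X_{n+1}).$$

Summing gives $nX_n\preceq CI$. By (4), $D_n=\bar K_n-K^*$ satisfies $\|D_n\|^2\le C/n$.

*Step 4: centralized NPG in the decay norm.* By (4),

$$D_{n+1}=(I-\eta H)D_n+\eta B^\top\mathcal S_{\bar K_n}(D_n^\top HD_n)A_{\bar K_n}.$$

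Since $\|I-\eta H\|\le1-\eta/L$, Lemma 4 provides $\sigma_1>0$ such that, for all $\sigma\le\sigma_1$,

$$\|I-\eta H\|_\sigma\le1-\frac\eta{2L},\qquad\|A_{K^*}^k\|_\sigma\le C\rho^k.$$

Expanding the power gives $\|(A_{K^*}-BD_n)^k\|_\sigma\le C(\rho+C\|BD_n\|_\sigma)^k$. So there is $\delta_0>0$, independent of $\sigma\le\sigma_1$, such that

$$\|D_n\|_\sigma\le\delta_0\quad\Longrightarrow\quad\|D_{n+1}\|_\sigma\le\Big(1-\frac\eta{4L}\Big)\|D_n\|_\sigma.$$

By Step 3, $\|D_{n_0}\|\le\delta_0/2$ for some $n_0=n_0(L,\gamma)$. Applying Step 2 a total of $n_0$ times gives $\|D_n\|_{\sigma_2}\le C$ for all $n\le n_0$ and some $\sigma_2>0$. By Lemma 4.3, $\|D_{n_0}\|_\sigma\le\delta_0$ for a sufficiently small $\sigma$. This proves part 1. Step 2 now applies uniformly to all reference gains and proves part 2.

*Step 5: powers of $\mathcal L$.* Identify a time-invariant $\Delta$ with its time-zero rows. These form an array indexed by pairs $(i,q)$, and we give this index set the metric $d_{\mathcal G}(i,i')+d(q,q')$.

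The norm $\mathrm{Tr}_0(\Delta\Sigma_{K^*}\Delta^\top)^{1/2}$ is equivalent to the Frobenius norm of the array, up to a factor $C$. In this norm $\Pi_*$ is an orthogonal projection, and left multiplication by $I-\eta H$ has norm at most $1-\eta/L$. So $\|\mathcal L^n\|\le C(1-\eta/L)^n$ on arrays with the Frobenius norm.

Left multiplication by $I-\eta H$ acts separately for each $q$. The map $\Pi_*$ acts separately for each $i$, as right multiplication by $\Sigma_{K^*}1_p(\Sigma_{K^*}^p)^{-1}$ with $p=(0,i)$. Hence $\|\mathcal L\|_\sigma\le C$ by parts 1 and 2.

After decreasing $\sigma$, Lemma 4.4 gives $\|\mathcal L^n\|_\sigma\le C\rho^n$. Lemma 4.1 and the bound on the local dimensions then give part 3. □
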